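# Sliced inverse regression screening with thin slices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The likelihood ratio statistic of Jiang and Liu's Siri procedure compares the means and variances of a predictor across a fixed number of slices of the response. The statistic is studied here when the number of slices grows and each slice holds $c$ of the $n$ observations. For fixed $c$ it is shown to detect every form of dependence, including dependence that leaves the conditional mean and variance constant. For normal predictors this property holds if and only if $c=n^{o(1)}$. More precisely, dependence that first appears in the conditional moment of degree $2m-1$ or $2m$, with $m\ge2$, is detected if and only if $c=o(n^{1/(4m-5)})$. The corresponding screening threshold is obtained with its exact constant. The conditional statistic used for stepwise selection is shown not to share this universal consistency, and a modification that characterizes conditional independence is proposed.

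## 1 Introduction

Independence screening (Fan and Lv, 2008) reduces a large pool of predictors by scoring each of them against the response. What can be found in this way depends on the score. Building on sliced inverse regression (SIR; Li, 1991), Jiang and Liu (2013) proposed a procedure called Siri. It divides the responses into $H$ slices, fits a normal distribution to the predictor within each slice, and uses the likelihood ratio as the score. Because the score responds to conditional variances, it finds interactions such as $Y=X_1X_2+\epsilon$ without a search over pairs.

A score built from means and variances appears to have an obvious limitation. Consider the model

$$Y=X^2e^{-X^2}+\epsilon, \tag{1}$$

where $X\sim N(0,1)$ and $\epsilon$ is independent normal noise. This link function is taken from Damian et al. (2024). It satisfies $E(X|Y)=0$ and $\mathrm{Var}(X|Y)=1$, so the population score of Siri is zero under every fixed slicing scheme.

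However, a fixed scheme is not the only one that Jiang and Liu consider. In their Section 2.6.1 they advise, on the basis of simulations, using many slices as long as each contains about 40 observations or more. Under this advice $H$ grows with $n$, and their theorems no longer apply. In this paper we ask what the statistic measures in that regime.

The answer is that it is no longer restricted to two moments. It detects the predictor in (1) exactly when the slice size $c$ is $o(n^{1/3})$. Two more conditional moments become visible each time $c$ falls below another term of the sequence

$$n^{1/3},\quad n^{1/7},\quad n^{1/11},\quad n^{1/15},\ \ldots,$$

and with $c$ fixed every dependence is detected.

Thin slices have been studied for other inverse regression methods. Hsing and Carroll (1992) and Zhu and Ng (1995) showed that SIR keeps its usual target even with two observations per slice. The closest work is that of Li and Zhu (2007), who showed that sliced average variance estimation is inconsistent for fixed $c$, with a bias involving fourth moments. Both methods are polynomial in the standardized predictors, so their limits involve only finitely many conditional moments. The behavior found here is due to the logarithm in the likelihood ratio.

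Several statistics have been designed to detect all dependence. They include distance correlation, used for screening by Li et al. (2012), the coefficients of Chatterjee (2021) and Deb et al. (2020), and the sliced test of Zhang et al. (2022). For $c=2$ our limit is a measure of the type studied by Deb et al., with a logarithmic kernel. To our knowledge, neither the result for general $c$ nor the thresholds above have appeared before.

Section 2.1 identifies the limit of the screening statistic for fixed $c$. Section 2.2 determines which moments are detected when $c$ grows, and Section 2.3 gives the screening threshold. The conditional statistic is treated in Section 2.4. Section 3 concludes, and all proofs are collected in Appendix A.

## 2 The likelihood ratio statistic with thin slices

Let $(X_i,Y_i)$, $1\le i\le n$, be independent observations of a scalar predictor $X$ and a scalar response $Y$, where $n=Hc$ and $c\ge2$. We sort the observations by response, breaking ties at random, and group them into $H$ consecutive slices of size $c$. Throughout, $H\to\infty$ and the law of $(X,Y)$ is fixed.

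For a vector $x$, let $Q(x)=\sum_i(x_i-\bar x)^2$. Let $Q_h$ be this sum of squares for the predictor in slice $h$, and $Q_0$ that for the whole sample. The screening statistic of Jiang and Liu is

$$\hat l=n\log(Q_0/n)-c\sum_{h=1}^H\log(Q_h/c). \tag{2}$$

We write $P$ for the law of $X$ and $P_y$ for its conditional law given $Y=y$. We assume neither that $P_y$ is normal nor that it varies smoothly with $y$.

### 2.1 Slices of fixed size

For a law $\mu$ with finite second moment, define

$$\Phi_c(\mu)=\int\log Q\,d\mu^{\otimes c}\in[-\infty,\infty).$$

Let $\hat l^{\,0}$ denote (2) recomputed after a random permutation of the responses.

**Theorem 1.** *Fix $c\ge2$, and suppose that $EX^2<\infty$ and $\Phi_c(P)>-\infty$.*

*(a) As $n\to\infty$,*
$$\frac{\hat l-\hat l^{\,0}}{n}\overset{p}{\to}D_c(X;Y):=\Phi_c(P)-E\,\Phi_c(P_Y)\in[0,\infty].$$

*(b) With $g_{t,u}(Y)=E\{e^{-t(X-u)^2}\mid Y\}$,*
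$$D_c(X;Y)=\int_0^\infty\!\!\int_{-\infty}^\infty\sqrt{\frac{c}{\pi t}}\,\Big[E\{g_{t,u}(Y)^c\}-\{Eg_{t,u}(Y)\}^c\Big]\,du\,dt. \tag{3}$$

*(c) $D_c(X;Y)=0$ if and only if $X$ and $Y$ are independent.*

*(d) If $Y'$ is conditionally independent of $X$ given $Y$, then $D_c(X;Y')\le D_c(X;Y)$.*

The theorem expresses the strict concavity of $\Phi_c$. The logarithm of the population variance is also concave in the law, but it is flat along mixtures of laws with equal means and variances. The expected logarithm of the sample variance has no flat direction. Part (d) is a model-free counterpart of Theorem 8 of Jiang and Liu on coarsening the slices.

### 2.2 Slices of growing size

In this subsection and the next, $X$ is normal. Since (2) is invariant under location and scale changes, we take $X\sim N(0,1)$. Define the centered statistic

$$S_n=\hat l-n\beta_c,\qquad \beta_c=\log c-E\log\chi^2_{c-1}.$$

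Under independence, $S_n=O_p(\sqrt H)$ by Lemma 2 in the appendix. For fixed $c$, Theorem 1 therefore gives $S_n/n\overset{p}{\to}D_c(X;Y)$.

**Definition 1.** The predictor $X$ is *detected* if $S_n/\sqrt H\to\infty$ in probability. Its *order* is the smallest $m\ge1$ such that $E(X^{2m-1}|Y)$ or $E(X^{2m}|Y)$ is not almost surely constant.

The normal law is determined by its moments, so every normal predictor that is dependent on $Y$ has a finite order. The order is $\lceil k^\star/2\rceil$, where $k^\star$ is the generative exponent of Damian et al. (2024). Condition 4 of Jiang and Liu requires order one. For a predictor of order $m$, let

$$\Delta_m=\binom{2m-2}{m-1}\mathrm{Var}\{E(X^{2m-1}|Y)\}+\frac1{4m}\binom{2m}{m}\mathrm{Var}\{E(X^{2m}|Y)\}>0.$$

**Theorem 2.** *Suppose that $X\sim N(0,1)$ has order $m$ and that $c\to\infty$.*

*(a) If $m=1$, then $\Pr(S_n\ge\eta n)\to1$ for some $\eta>0$.*

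*(b) If $m\ge2$, then*
$$S_n\ \ge\ \frac{n}{c^{2m-2}}\{\Delta_m+o_p(1)\}+O_p(\sqrt H). \tag{4}$$

*(c) If $m\ge2$ and $c\ge n^\varepsilon$ for some $\varepsilon>0$, then (4) holds with equality.*

Combining Theorems 1 and 2, we can allow an arbitrary sequence of slice sizes with $H\to\infty$.

**Corollary 3.** *A normal predictor of order one is always detected. A normal predictor of order $m\ge2$ is detected if and only if $c^{4m-5}/n\to0$. Every normal predictor that is dependent on the response is detected if and only if $\log c/\log n\to0$.*

**Remark 1.** Every order occurs. Let $\phi$ be the standard normal density. Let $b(x)$ be a small nonzero multiple of the Legendre polynomial of degree $2m-1$ on $[-1,1]$, and zero elsewhere. Then the joint density $\phi(x)+b(x)(2y-1)$, for $0\le y\le1$, gives a standard normal predictor of order $m$.

**Remark 2.** Model (1) has order two. Odd conditional moments vanish by symmetry. With $v(x)=x\phi(x)$, the link is $2\pi v^2$ and $v'=(1-x^2)\phi$. Since $v(\pm\infty)=0$, we have $\int f(2\pi v^2)v'\,dx=0$ for every bounded continuous $f$, so $E(X^2|Y)=1$. On the other hand, $E\{Y(X^4-6X^2+3)\}=-4/(9\sqrt3)\ne0$.

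### 2.3 Sure independence screening

Suppose that $X$ is ranked by (2) together with $p$ noise predictors, each normal and independent of $Y$. We say that $X$ is *retained* if fewer than $N$ noise predictors score at least as high as $X$. The choice $N=1$ asks that $X$ outrank all of them, and $N=[n/\log n]$ is the usual screening size. Let

$$L=\log(p/N),\qquad \Gamma_n=\frac{n\,\Delta_m^2}{8\,c^{4m-5}\,L}.$$

**Theorem 4.** *Suppose that $X\sim N(0,1)$ has order $m$, that $L\to\infty$ and that $L=o(H)$.*

*(a) If $c$ is fixed, or if $m=1$, then $X$ is retained with probability tending to one.*

*(b) The same holds if $m\ge2$, $c\to\infty$ and $\liminf\Gamma_n>1$.*

*(c) Suppose that $m\ge2$, that $c\ge n^\varepsilon$ for some $\varepsilon>0$, and that $Y$ and the noise predictors are mutually independent. If $\limsup\Gamma_n<1$, then $X$ is retained with probability tending to zero.*

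Parts (a) and (b) allow arbitrary dependence among the noise predictors. By part (a), for fixed $c$ and $\log p=o(n)$, any fixed number of normal predictors that are marginally dependent on $Y$ eventually outrank all the noise predictors.

### 2.4 The conditional statistic

Let $W\in\mathbb R^d$ contain the predictors already selected. The second stage of Siri scores a candidate $X$ by (2), with each sum of squares replaced by the residual sum of squares from regressing $X$ on $(1,W)$. One might expect this score, centered at its null value, to have a positive limit whenever $X$ and $Y$ are dependent given $W$. This is false, but a second difference of the score does have that property.

**Condition 1.** The vector $(W,X)$ has finite second moments and has a conditional density given $Y$. The conditional densities of $X$ given $(W,Y)$ and given $W$ are both bounded by some $B=B(W,Y)\ge1$ with $E\log B<\infty$.

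As in the conditional randomization test of Candès et al. (2018), suppose that we can sample from the law of $X$ given $W$. Independently for each observation, keep $X_i$ with probability $\theta$, and otherwise replace it by a fresh draw from the law of $X$ given $W=W_i$. Let $\hat l(\theta)$ be the conditional score of the resulting data. Thus $\hat l(1)$ is the statistic of Jiang and Liu and $\hat l(0)$ is its null counterpart.

**Theorem 5.** *Assume Condition 1 and fix $c\ge d+4$.*

*(a) There is a polynomial $\Lambda$ such that $\{\hat l(\theta)-\hat l(0)\}/n\overset{p}{\to}\Lambda(\theta)$ for each $\theta\in[0,1]$. If $X$ and $Y$ are independent given $W$, then $\Lambda\equiv0$. Otherwise $\Lambda''>0$ on $(0,1)$. Consequently,*
$$\frac{\hat l(0)-2\hat l(1/2)+\hat l(1)}{n} \tag{5}$$
*has a nonnegative limit, which is zero if and only if $X$ and $Y$ are independent given $W$.*

*(b) For $d=1$ there is a model satisfying Condition 1, with $W$ and $X$ independent standard normal, in which $\Lambda(1)<0$.*

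The statistic (5) needs only linear regressions within slices, and no smoothing over $W$. At the population level, a forward search based on (5) stops only when each remaining predictor is conditionally independent of $Y$ given the selected ones, provided $d\le c-4$.

The proof fixes all but two observations in a slice and exhibits a positive definite kernel in the remaining two. This device is borrowed from work on multivariate energies (Bilyk et al., 2023). Related concavity properties of random determinants appear in Pronzato et al. (2017) and Anari et al. (2019).

## 3 Conclusions

The slice size determines which kinds of dependence the Siri statistic can detect. Large slices give a test of two conditional moments, slices of bounded size give a test of independence, and for normal predictors Corollary 3 describes the whole transition between them.

Thin slices also have a cost. The null fluctuation grows like $\sqrt H$, which works against weak effects in the mean and variance. In addition, the higher moments enter with small weights. Taken at face value, Theorem 4 with $c=40$ and $m=2$ calls for $n\approx512000\,L/\Delta_2^2$. This suggests combining a coarse slicing with one that has only a few observations per slice. We have not studied finite-sample performance.

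## A Proof of Theorems

Random tie-breaking amounts to replacing $Y$ by its randomized probability integral transform, which leaves the conditional law of the predictors unchanged. We may therefore take $Y$ to be uniform on $[0,1]$ whenever convenient. Let $\mathcal Y=(Y_1,\dots,Y_n)$. Given $\mathcal Y$, the slices are fixed and the $X_i$ are independent with laws $P_{Y_i}$. We write $i\in h$ when observation $i$ lies in slice $h$.

### A.1 Proof of Theorem 1

We will use the following lemma. The use of Lusin's theorem to avoid smoothness assumptions follows Chatterjee (2021).

**Lemma 1.** *Let $V$ be a random vector observed with $Y$, fix $c$, and let $V^{(h)}$ list its $c$ values in slice $h$. Let $V^*$ consist of $c$ conditionally independent copies of $V$ given $Y$. Then the empirical distribution of $V^{(1)},\dots,V^{(H)}$ converges weakly, in probability, to the law of $V^*$.*

*Proof of Lemma 1.* Here $P_y$ denotes the conditional law of $V$. Let $f$ be bounded and continuous, and put
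$$F(y_1,\dots,y_c)=\int f\,d(P_{y_1}\otimes\dots\otimes P_{y_c}).$$
Given $\mathcal Y$, the average $H^{-1}\sum_hf(V^{(h)})$ has variance $O(1/H)$ and mean $H^{-1}\sum_hF((Y_i)_{i\in h})$.

Fix $\eta>0$. By Lusin's theorem, $y\mapsto P_y$ is weakly continuous on a compact set $K\subset[0,1]$ of measure at least $1-\eta$. Hence $F$ is uniformly continuous on $K\times\dots\times K$. The fraction of slices with a response outside $K$ is at most $c\eta+o_p(1)$. For any $\delta>0$, at most $1/\delta$ slices have responses spanning more than $\delta$.

It follows that the conditional mean differs from $n^{-1}\sum_iF(Y_i,\dots,Y_i)$ by at most $O(\eta)+o_p(1)$. The latter average converges to $Ef(V^*)$. Letting $\eta\downarrow0$ and using a countable convergence-determining class of functions $f$ completes the proof. $\square$

*Proof of Theorem 1.* Since $\sum_{i=1}^c(x_i-u)^2=Q(x)+c(u-\bar x)^2$,

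$$e^{-tQ(x)}=\sqrt{\frac{ct}{\pi}}\int\prod_{i=1}^ce^{-t(x_i-u)^2}\,du. \tag{6}$$

Let $Q^*=Q(X^*)$, so that $E\log Q^*=E\Phi_c(P_Y)$.

(b) We have $\log Q=\int_0^\infty(e^{-t}-e^{-tQ})\,dt/t$. For each $Q$ the integrand has constant sign, and $E(\log Q^*)_+<\infty$. Tonelli's theorem therefore allows us to take expectations inside the integral. By (6),
$$Ee^{-tQ^*}=\sqrt{ct/\pi}\int E\{g_{t,u}(Y)^c\}\,du.$$
Under $P^{\otimes c}$ the same formula holds with integrand $\{Eg_{t,u}(Y)\}^c$. Subtraction gives (3), whose integrand is nonnegative by Jensen's inequality.

(c) Independence clearly gives $D_c=0$. Conversely, suppose $D_c=0$. By strict convexity, for some $t>0$ and every $u$ in a countable dense set, $g_{t,u}(Y)=Eg_{t,u}(Y)$ almost surely. By continuity in $u$, the laws $P_Y$ and $P$ almost surely have the same convolution with a normal density. Taking Fourier transforms gives $P_Y=P$.

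(d) We have $E\{e^{-t(X-u)^2}|Y'\}=E\{g_{t,u}(Y)|Y'\}$, so the claim follows from (3) and Jensen's inequality.

(a) It suffices to prove that

$$H^{-1}\sum_h\log Q_h\overset{p}{\to}E\log Q^*. \tag{7}$$

Indeed, $Q_0$ cancels in $\hat l-\hat l^{\,0}$. After permutation the slices are distributed as under independence, in which case the limit in (7) is $\Phi_c(P)$.

For $\delta>0$, Lemma 1 gives $H^{-1}\sum_h\log(Q_h+\delta)\overset{p}{\to}E\log(Q^*+\delta)$. Truncation of the upper tail is justified by $(\log z-K)_+\le e^{-K}z$ and $Q_h\le\sum_{i\in h}X_i^2$. If $E\log Q^*=-\infty$, letting $\delta\downarrow0$ proves (7).

Otherwise, apply (6) and the inequality $\prod_{i\in h}g_{t,u}(Y_i)\le c^{-1}\sum_{i\in h}g_{t,u}(Y_i)^c$ to obtain
$$E\Big(H^{-1}\sum_he^{-tQ_h}\Big)\le Ee^{-tQ^*}.$$
Integrating against $(1-e^{-\delta t})\,dt/t$ gives
$$E\Big\{H^{-1}\sum_h\log(1+\delta/Q_h)\Big\}\le E\log(1+\delta/Q^*).$$
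The right side does not depend on $n$, and it tends to zero as $\delta\downarrow0$ by dominated convergence. This proves (7). $\square$

### A.2 Proof of Theorem 2

Let $\phi_{\mu,\sigma}$ be the $N(\mu,\sigma^2)$ density. For $x\in\mathbb R^c$, define

$$T(x)=2\max_{\mu,\sigma}\sum_{i=1}^c\log\frac{\phi_{\mu,\sigma}(x_i)}{\phi(x_i)}=\sum_{i=1}^cx_i^2-c-c\log\frac{Q(x)}c\ \ge0.$$

Let $T_h$ be its value in slice $h$, and let $T_0$ be the corresponding quantity for the whole sample. Write $E_0$ for expectation under independent standard normal arguments. Then $E_0T=c\beta_c$ and

$$S_n=\sum_{h=1}^H(T_h-E_0T)-T_0. \tag{8}$$

**Lemma 2.** *Let $X\sim N(0,1)$. Then $\sup_nEe^{T_0/5}<\infty$. If $X$ is also independent of $Y$, the following hold.*

*(i) $S_n=O_p(\sqrt H)$. For each $\eta>0$ there is $\eta'>0$, not depending on $c$, such that $\Pr(S_n\ge\eta H)\le e^{-\eta'H}$.*

*(ii) If $c\to\infty$, $L\to\infty$ and $L=o(H)$, then for each $x>0$,*
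$$\log\Pr\big(S_n\ge x\sqrt{8HL}\big)=-\{x^2+o(1)\}L.$$

*Proof of Lemma 2.* Under $E_0$, the variables $c\bar x^2\sim\chi^2_1$ and $Q\sim\chi^2_{c-1}$ are independent. Hence, for $s<1/4$,
$$E_0e^{sT}=(1-2s)^{-c(1-2s)/2}\Big(\frac c{2e}\Big)^{sc}\,\frac{\Gamma\{(c-1)/2-sc\}}{\Gamma\{(c-1)/2\}}.$$
By Stirling's formula this tends to $(1-2s)^{-1}$ as $c\to\infty$. Thus $\sup_cE_0e^{T/5}<\infty$, which also gives the claim about $T_0$. Moreover $\mathrm{Var}_0(T)\to4$, and uniformly in $c$ and $|s|\le1/10$,
$$\log E_0e^{s(T-E_0T)}=s^2\,\mathrm{Var}_0(T)/2+O(|s|^3).$$
Under independence the $T_h$ are independent and identically distributed, so (i) follows from the Chebyshev and Chernoff inequalities.

For (ii), let $U=\sum_h(T_h-E_0T)/\sqrt{8HL}$. The last display gives $L^{-1}\log Ee^{\lambda LU}\to\lambda^2/4$ for every real $\lambda$. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), this implies $L^{-1}\log\Pr(U\ge x)\to-x^2$. The term $T_0$ does not affect this limit, since $L^{-1}\log\Pr(T_0>\eta\sqrt{HL})\to-\infty$ for every $\eta>0$. $\square$

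*Proof of Theorem 2.* (a) Since $m=1$, there is an interval $I\subset[0,1]$ of positive length such that the mean $\mu$ and variance $\sigma^2$ of $X$ given $Y\in I$ satisfy $(\mu,\sigma^2)\ne(0,1)$. Let $f=2\log(\phi_{\mu,\sigma}/\phi)$. Use $T_h\ge\sum_{i\in h}f(X_i)$ for slices whose responses all lie in $I$, and $T_h\ge0$ for the others.

At most $2c$ observations with $Y_i\in I$ are omitted in this way. By the Cauchy–Schwarz inequality they contribute $O_p(\sqrt{cn})=o_p(n)$ to the sum of the $f(X_i)$. Therefore
$$n^{-1}\sum_hT_h\ge|I|\,(\mu^2+\sigma^2-1-\log\sigma^2)+o_p(1).$$
The constant is positive, $\beta_c\to0$ and $T_0=O_p(1)$, which proves (a).

For (b) and (c), let $m\ge2$. All implicit constants may depend on $m$.

*Step 1: a polynomial lower bound.* Let $\omega=Q/c-1$, so that $T=c\bar x^2+c\{\omega-\log(1+\omega)\}$. Put
$$R=4m+1,\qquad\rho(\omega)=\sum_{r=2}^R\frac{(-\omega)^r}r,\qquad\tilde T=c\bar x^2+c\rho(\omega).$$
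Since $R$ is odd,

$$0\le T-\tilde T=c\int_0^\omega\frac{t^R}{1+t}\,dt\le c\,|\omega|^{R+1}\max(1,c/Q). \tag{9}$$

Given $\mathcal Y$, both $X_i$ and $X_i^2-1$ have mean zero, because $m\ge2$. Also $\omega_h=c^{-1}\sum_{i\in h}(X_i^2-1)-\bar X_h^2$. For independent centered variables $\zeta_i$ and $q\ge2$, the Marcinkiewicz–Zygmund inequality gives $E|\sum_{i=1}^c\zeta_i|^q\le C_qc^{q/2-1}\sum_iE|\zeta_i|^q$. Applying it conditionally and summing over slices, we obtain

$$E\sum_h\big(|\bar X_h|^q+|\omega_h|^q\big)=O(Hc^{-q/2})\qquad\text{for each }q\ge2. \tag{10}$$

Consequently $E\sum_h\tilde T_h^2=O(H)$. The slices are conditionally independent, so

$$\sum_h\tilde T_h=\sum_hE(\tilde T_h|\mathcal Y)+O_p(\sqrt H). \tag{11}$$

Similarly $E_0|\omega|^q=O(c^{-q/2})$, and $E_0(c/Q)^2$ is bounded for $c\ge6$. Hence (9) and the Cauchy–Schwarz inequality give

$$H\,E_0(T-\tilde T)=O(nc^{-2m-1}). \tag{12}$$

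*Step 2: Hermite coefficients.* Let $\mathrm{He}_k$ be the monic Hermite polynomials, and expand
$$\tilde T(x)=\sum_{\mathbf k}\tau_{\mathbf k}\prod_{i=1}^c\mathrm{He}_{k_i}(x_i).$$
If $\xi\sim N(0,I_c)$ and $z\in\mathbb R^c$, then $E\tilde T(\xi+z)=\sum_{\mathbf k}\tau_{\mathbf k}z^{\mathbf k}$. The variable $Q(\xi+z)$ is noncentral $\chi^2_{c-1}$ with noncentrality $Q(z)$. Thus, for every polynomial $F$,
$$EF\{Q(\xi+z)\}=\sum_{r\ge0}\frac{Q(z)^r}{r!}\,EF^{(r)}(\chi^2_{c-1+2r}).$$
To verify this, take $F(q)=e^{sq}$, use the noncentral moment generating function, and differentiate at $s=0$.

For $F(q)=c\rho(q/c-1)$ and $2\le r\le R$, we have $EF^{(r)}(\chi^2_{c-1+2r})=c^{1-r}\{(-1)^r(r-1)!+o(1)\}$. The term $c\bar x^2$ affects only the coefficients of degrees zero and two. Therefore $\tau_{\mathbf k}=0$ when $|\mathbf k|$ is odd or exceeds $2R$. For $|\mathbf k|=2r$ with $2\le r\le R$,

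$$\tau_{\mathbf k}=c^{1-r}\Big\{\frac{(-1)^r}r+o(1)\Big\}\,[z^{\mathbf k}]\Big\{\sum_iz_i^2-\frac1c\Big(\sum_iz_i\Big)^2\Big\}^r, \tag{13}$$

where $[z^{\mathbf k}]$ extracts the coefficient of $z^{\mathbf k}$.

If $\mathbf k$ has $2j$ odd entries, at least $j$ of the $r$ factors must contribute the term carrying $1/c$. Only the variables in the support of $\mathbf k$ are involved, and there are at most $2R$ of them. Hence

$$\tau_{\mathbf k}=O\big(c^{\,1-\sum_i\lceil k_i/2\rceil}\big). \tag{14}$$

Listing only the nonzero entries of $\mathbf k$, we also read from (13) that

$$\tau_{(2m,2m)}\sim\frac1{2m}\binom{2m}m c^{1-2m},\qquad\tau_{(2m-1,2m-1)}\sim2\binom{2m-2}{m-1}c^{1-2m}. \tag{15}$$

*Step 3: the conditional mean.* Let $a_k(Y)=E\{\mathrm{He}_k(X)|Y\}$. These variables have finite moments of all orders. They have mean zero for $k\ge1$ and vanish for $1\le k\le2m-2$. For $k\in\{2m-1,2m\}$, $Ea_k^2=\mathrm{Var}\{E(X^k|Y)\}$.

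The conditional mean $E(\tilde T_h|\mathcal Y)$ is obtained by replacing each $\mathrm{He}_{k_i}(X_i)$ in the expansion by $a_{k_i}(Y_i)$. The index $\mathbf k=0$ contributes $HE_0\tilde T$ to the sum over slices. Every other contributing index has $s\ge1$ nonzero entries $k_1,\dots,k_s$, all at least $2m-1$. There are only finitely many such patterns.

A pattern with $s=1$ contributes $\tau_{(k)}\sum_{i=1}^na_k(Y_i)$. By (14), this is $O_p(\sqrt n/c)=O_p(\sqrt H)$.

For $s\ge2$, let $A_i=\max_{k\le2R}|a_k(Y_i)|$. Then
$$\sum_h\Big(\sum_{i\in h}A_i\Big)^s\le c^{s-1}\sum_{i=1}^nA_i^s=O_p(nc^{s-1}).$$
By (14), the pattern contributes $O_p(nc^{-e})$, where $e=\sum_{j=1}^s(\lceil k_j/2\rceil-1)$. Each summand of $e$ is at least $m-1\ge1$. Hence $e\ge2m-1$ unless $s=2$ and $k_1,k_2\in\{2m-1,2m\}$. The mixed pair has odd total degree, so only the two patterns in (15) remain.

Let $a$ be $a_{2m-1}$ or $a_{2m}$, and let $\bar a_h$ be its average in slice $h$. We claim that
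$$n^{-1}\sum_h\sum_{i\in h}\{a(Y_i)-\bar a_h\}^2\overset{p}{\to}0.$$
For continuous $a$ this holds because the slice widths sum to at most one and $H\to\infty$. It extends to $a\in L^2[0,1]$ by approximation, since subtracting slice means is an orthogonal projection. Thus $H^{-1}\sum_h\bar a_h^2\overset{p}{\to}Ea^2$, and
$$\sum_h\sum_{\substack{i,i'\in h\\ i<i'}}a(Y_i)a(Y_{i'})=\frac12\Big\{c^2\sum_h\bar a_h^2-\sum_ia(Y_i)^2\Big\}=\frac{nc}2\{Ea^2+o_p(1)\}.$$
Together with (15), this gives

$$\sum_hE(\tilde T_h|\mathcal Y)=HE_0\tilde T+nc^{2-2m}\{\Delta_m+o_p(1)\}+O_p(\sqrt H). \tag{16}$$

*Step 4: conclusion.* Combining (8), (11), (12) and (16),
$$S_n=nc^{2-2m}\{\Delta_m+o_p(1)\}+O_p(\sqrt H)+\sum_h(T_h-\tilde T_h).$$
The last sum is nonnegative by (9), which proves (b).

If $c\ge n^\varepsilon$, then (10) with $q>2/\varepsilon$ shows that $\max_h|\omega_h|\le1/2$ with probability tending to one. On that event, the last sum is at most $2c\sum_h|\omega_h|^{R+1}$, which is $O_p(nc^{-2m-1})$ by (10). This proves (c). $\square$

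### A.3 Proofs of Corollary 3 and Theorem 4

*Proof of Corollary 3.* Every subsequence has a further subsequence along which $c$ is constant or tends to infinity. In the first case, Theorem 1 gives detection. In the second, Theorem 2 gives detection if $m=1$, or if
$$\frac{nc^{2-2m}}{\sqrt H}=\Big(\frac n{c^{4m-5}}\Big)^{1/2}\to\infty.$$
Conversely, suppose that $m\ge2$ and that $c^{4m-5}/n$ is bounded away from zero along a subsequence. Theorem 2(c) applies along it and gives $S_n=O_p(\sqrt H)$, so $X$ is not detected. The last assertion follows because every order occurs, by Remark 1. $\square$

*Proof of Theorem 4.* Ranking by $\hat l$ is the same as ranking by $S_n$.

(a) Passing to subsequences as above, we have $S_n\ge\eta n$ with probability tending to one, for some $\eta>0$. By Lemma 2(i), the expected number of noise predictors reaching this level is at most $Ne^{L-\eta'H}=o(N)$. Markov's inequality completes the argument.

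(b) We have $nc^{2-2m}\Delta_m=\sqrt{\Gamma_n}\sqrt{8HL}$ and $L\to\infty$. By Theorem 2(b), there is $x>1$ such that $S_n\ge x\sqrt{8HL}$ with probability tending to one. By Lemma 2(ii), the expected number of noise predictors reaching this level is $N\exp[\{1-x^2+o(1)\}L]=o(N)$.

(c) By Theorem 2(c), there is $x\in(0,1)$ such that $S_n\le x\sqrt{8HL}$ with probability tending to one. Given $\mathcal Y$, the noise scores are independent, with a common law that does not depend on $\mathcal Y$. The number of them reaching this level is therefore binomial, with mean $N\exp[\{1-x^2+o(1)\}L]$. The ratio of this mean to $N$ diverges. By Chebyshev's inequality, the number is at least $N$ with probability tending to one. $\square$

### A.4 Proof of Theorem 5

*Proof of Theorem 5.* (a) Given $Y$, a modified observation of $(W,X)$ has law $P_Y^\theta=P_Y^0+\theta\nu_Y$, where $\nu_Y=P_Y^1-P_Y^0$. The $W$-marginal of $\nu_Y$ is zero. Moreover, $\nu_Y=0$ almost surely if and only if $X$ and $Y$ are independent given $W$.

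The unconditional law of $(W,X)$ does not depend on $\theta$, so the pooled residual variance has the same positive limit for every $\theta$. Let $\mathrm{RSS}$ denote the residual sum of squares of $c$ points, and put
$$G(\theta)=E\int\log\mathrm{RSS}\;d(P_Y^\theta)^{\otimes c}.$$
We first show that $G(\theta)$ is finite and that $H^{-1}\sum_h\log\mathrm{RSS}_h\overset{p}{\to}G(\theta)$. This gives $\Lambda(\theta)=G(0)-G(\theta)$.

The function $\mathrm{RSS}$ is continuous at designs of full rank, which have probability one under the limiting law. Hence Lemma 1 applies to $\log\mathrm{RSS}$ truncated to $[-K,K]$. The upper tail is controlled by $\mathrm{RSS}\le\sum x_i^2$, as before.

For the lower tail, condition on all the $(W_i,Y_i)$, and choose a unit vector $a$ orthogonal to the design columns of the slice. Then $\mathrm{RSS}\ge(a^Tx)^2$. Some coordinate has $|a_i|\ge c^{-1/2}$, so $a^Tx$ has conditional density at most $\sqrt c\,B(W_i,Y_i)$. It follows that
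$$E\Big\{H^{-1}\sum_h(-\log\mathrm{RSS}_h-K)_+\Big\}\le c\int_K^\infty E\min\big(1,\,2\sqrt c\,Be^{-s/2}\big)\,ds.$$
This tends to zero as $K\to\infty$, because $E\log B<\infty$. The same bounds hold under the limiting law, which proves finiteness and convergence.

Next we show that $G$ is strictly concave unless $\nu_Y=0$ almost surely. Write $v=(1,w^T)^T$ and $z=(1,w^T,x)^T$. For $\delta>0$, define
$$\mathrm{RSS}_\delta=\delta+\min_\alpha\Big\{\sum_i(x_i-\alpha^Tv_i)^2+\delta\|\alpha\|^2\Big\}=\frac{\det(\delta I+\sum_iz_iz_i^T)}{\det(\delta I+\sum_iv_iv_i^T)}.$$
Let $G_\delta$ be $G$ with $\mathrm{RSS}_\delta$ in place of $\mathrm{RSS}$. The logarithms of both determinants are integrable, and $G_\delta$ is a polynomial of degree at most $c$. By monotone convergence, $G_\delta\to G$ on $[0,1]$ as $\delta\downarrow0$. Hence $G$ is a polynomial and $G_\delta''\to G''$.

By symmetry,
$$G_\delta''(\theta)=c(c-1)\,E\iint\log\mathrm{RSS}_\delta(z,z',Z_3,\dots,Z_c)\,d\nu_Y(z)\,d\nu_Y(z'),$$
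where $Z_3,\dots,Z_c$ are conditionally independent draws from $P_Y^\theta$. The logarithm of the denominator of $\mathrm{RSS}_\delta$ depends only on the $w$'s, so it integrates to zero. For the numerator, put
$$M=\delta I+\sum_{i\ge3}Z_iZ_i^T,\qquad u(z)=\frac{M^{-1/2}z}{(1+z^TM^{-1}z)^{1/2}}.$$
Then $\|u(z)\|<1$, and
$$\det(M+zz^T+z'z'^T)=\det M\,(1+z^TM^{-1}z)(1+z'^TM^{-1}z')\big[1-\{u(z)^Tu(z')\}^2\big].$$
After taking logarithms, only the last factor survives integration against $\nu_Y\otimes\nu_Y$. Expanding its logarithm gives

$$-G_\delta''(\theta)=c(c-1)\,E\sum_{k\ge1}\frac1k\Big\|\int u^{\otimes2k}\,d\nu_Y\Big\|^2. \tag{17}$$

The exchange of sum and integral is valid because the series is dominated by $\log(1+\|z\|^2/\delta)$.

Since $c-2\ge d+2$, the matrix $M$ is almost surely nonsingular even at $\delta=0$. By bounded convergence and Fatou's lemma, $-G''(\theta)$ is at least the right side of (17) evaluated at $\delta=0$.

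Suppose that this quantity is zero. Then, almost surely, all moments of the image of $\nu_Y$ under the bounded map $z\mapsto u(z)u(z)^T$ vanish, so that image is the zero measure. The map is continuous. It is also injective, because it determines the line through $z$ and the first coordinate of $z$ is one. Hence $\nu_Y=0$ almost surely. This proves (a).

(b) Let $Y=W+\epsilon$, with $W$ and $\epsilon$ independent standard normal. Let $X$ have conditional density
$$\phi(x)\{1+\eta\,b(x)\,k(W,Y)\},\qquad b(x)=2^{-1/2}-e^{-x^2/2},$$
where $k$ is bounded, $E(k|W)=0$, and $\eta>0$ is small. Since $\int b\phi=0$, this is a density. Condition 1 holds, and $X$ is standard normal and independent of $W$.

The limit $\Lambda(1)$ is a polynomial in $\eta$, with
$$\Lambda(1)=-c\,\eta\,E\{k(W,Y)\psi(W,Y)\}+O(\eta^2).$$
Here $\psi(w,y)=E\{b(\xi_1)\log\mathrm{RSS}\}$. In this expectation, $\xi\sim N(0,I_c)$ is regressed on an intercept and $(w,W_2,\dots,W_c)$, where $W_2,\dots,W_c$ are independent $N(y/2,1/2)$ and independent of $\xi$.

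Fix the design, and let $\ell$ be the leverage of the first point, which is less than one almost surely. There are independent standard normal variables $\zeta_0,\dots,\zeta_{c-2}$ such that $\mathrm{RSS}=\zeta_1^2+\dots+\zeta_{c-2}^2$ and $\xi_1=\sqrt{1-\ell}\,\zeta_1+\sqrt\ell\,\zeta_0$. Hence
$$E\{b(\xi_1)\mid\zeta_1,\dots,\zeta_{c-2}\}=2^{-1/2}-(1+\ell)^{-1/2}\exp\Big\{-\frac{(1-\ell)\zeta_1^2}{2(1+\ell)}\Big\}.$$
This variable is bounded, has mean zero, is strictly increasing in $\zeta_1^2$, and tends to zero as $\ell\to1$. Its covariance with $\log\mathrm{RSS}$ is therefore positive, bounded and continuous in $\ell$, and tends to zero as $\ell\to1$.

For fixed $w$, we have $\ell\to1$ in probability as $y\to\infty$. Thus $\psi$ is bounded, and $\psi(w,\cdot)$ is continuous, positive and tends to zero. In particular, $\psi(w,\cdot)$ is not constant. Choosing $k=\psi-E(\psi|W)$ gives $E(k\psi)=Ek^2>0$, so $\Lambda(1)<0$ for small $\eta>0$. $\square$
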